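# Sparse Linear Bandits in Polynomial Time under a Spike-and-Slab Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Information-directed sampling (IDS) has Bayesian regret $\tilde O(\sqrt{sdn})$ in sparse linear bandits. Its analysis requires the exact posterior, and its spike-and-slab implementation has no guarantee. We give polynomial-time policies with guarantees under a spike-and-slab prior and no eigenvalue assumption. Using only a linear optimization oracle, they have regret $\tilde O(\mathrm{poly}(s)\sqrt{dn})$ on every combinatorial action set and every centered ellipsoid. With $K$ arms and any distribution of discrete contexts, the regret is $\tilde O(\mathrm{poly}(s)\sqrt{Kn})$. The policies hide part of the data from their own inference procedure, so that a product distribution provably dominates the posterior that remains.

## 1 Introduction

In a sparse linear bandit, the mean reward is linear in $d$ features, of which at most $s$ matter. Over $n$ rounds, sparsity reduces the optimal regret from about $d\sqrt n$ to about $\sqrt{sdn}$ (Abbasi-Yadkori et al., 2012; Lattimore and Szepesvári, 2020).

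Hao, Lattimore and Deng (2021) sought an efficient policy with this benefit. They proved the $\tilde O(\sqrt{sdn})$ bound for exact IDS and implemented it with a heuristic spike-and-slab sampler. They left the contextual setting for future work. The obstacle to a provable implementation is that features can be arbitrarily correlated, whereas fast rates for the Lasso and guarantees for posterior samplers require a well-conditioned design.

We show that the prior itself can replace that requirement.

**Contributions.** Under a spike-and-slab prior, we prove the following.

- Every action set in $\{-1,0,1\}^d$ admits regret $\tilde O(s^3\sqrt{dn})$ in polynomial time, given a linear optimization oracle. This covers paths, matchings and spanning trees. On every centered ellipsoid the regret is $\tilde O(s\sqrt{dn})$.
- With $K$ arms and i.i.d. discrete contexts, a polynomial-time policy has regret $\tilde O(s^3\sqrt{Kn})$. No compatibility, diversity or margin assumption is made.
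- Both results come from a mean-field estimator with total prediction risk $\tilde O(s^2)$ on every design. We also show that its errors cannot concentrate on near ties between actions, which is what yields $\sqrt n$ regret.

We do not recover the optimal power of $s$. For general real-valued action sets we obtain only $\tilde O(sd^{1/3}n^{2/3})$.

## 2 Preliminary

The action set $\mathcal A\subseteq[-1,1]^d$ is compact and fixed before $\theta^*$ is drawn. In round $t$ the agent plays $A_t\in\mathcal A$ and sees $\langle A_t,\theta^*\rangle$ plus independent standard Gaussian noise. Write $\Delta(a)=\max_{a'\in\mathcal A}\langle a'-a,\theta^*\rangle$. The Bayesian regret is $\mathfrak{BR}(n)=\mathbb E\sum_{t=1}^n\Delta(A_t)$.

**Definition 1 (Spike-and-slab prior).** A size $k\in[s]$ is drawn from any known law. The support of $\theta^*$ is a uniformly random $k$-subset of $[d]$. Its nonzero entries are i.i.d. with a known density on $[-\tau,\tau]$ that is bounded by $\varphi/\tau$, where $0<\tau\le1$.

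Consider the point-mass prior in Section 6.1 of Hao et al. (2021), with inclusion probability $s_0/d$ and a Gaussian slab of variance at most $1/(C\log(dn))$. After discarding $\theta^*=0$ and an event of negligible probability, it has this form with $s=O(s_0+\log(dn))$ and $\varphi=O(\sqrt{\log(dn)})$.

We assume $d,n\ge2$ and $s^2\le d$. An action set is *discrete* if it lies in $\{-1,0,1\}^d$. The agent accesses $\mathcal A$ through an oracle that maximizes a given linear function. Running times count oracle calls, real arithmetic with elementary functions, Gaussian draws, prior draws and evaluations of the slab's distribution function.

In the *contextual* setting, each round presents a list of $K$ actions. The lists are i.i.d. from an unknown law and independent of $\theta^*$. Regret is measured against the best action in each list.

**Notation.** The letter $C$ denotes a universal constant, and $\tilde O$ hides powers of $\log(dn)$. Let $\|x\|$ be the Euclidean norm and $\|x\|_{\mathcal A}=\max_{a\in\mathcal A}|\langle a,x\rangle|$. For a matrix $X$ with columns $X_i$, let $P_S$ project onto the span of $\{X_i:i\in S\}$, and put $P_S^\perp=I-P_S$. Let $X_S^+y\in\mathbb R^d$ be the minimum-norm least-squares solution supported on $S$. Finally, $\mathrm{gap}=\min\{\Delta(a):\Delta(a)>0\}$ for a finite action set, with $\min\emptyset=\infty$.

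## 3 Related work

**Table 1.** Regret without eigenvalue assumptions, omitting logarithms and $\varphi$.

| | Actions | Parameter | Polynomial time | Rate |
|---|---|---|---|---|
| Abbasi-Yadkori et al. (2012) | arbitrary | worst case | not shown | $\sqrt{sdn}$ |
| Hao et al. (2021) | arbitrary | any sparse prior | not shown | $\sqrt{sdn}$ |
| Gopalan (2026) | arbitrary | worst case | yes | $d\sqrt n$ |
| This paper | discrete | spike-and-slab | yes | $s^3\sqrt{dn}$ |
| This paper | ellipsoid | spike-and-slab | yes | $s\sqrt{dn}$ |
| This paper | arbitrary | spike-and-slab | yes | $sd^{1/3}n^{2/3}$ |
| Foster and Rakhlin (2020) | contextual | worst case | yes | $\mathrm{poly}(s)\sqrt K\,n^{3/4}$ |
| This paper | contextual, discrete | spike-and-slab | yes | $s^3\sqrt{Kn}$ |

**Sparse linear bandits.** Efficient policies are known for the hypercube (Lattimore et al., 2015) and for sets with a well-conditioned exploration distribution (Hao et al., 2020). Schwartz et al. (2025) extend the guarantees of sparse IDS to worst-case parameters, again using an exact posterior.

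**Sparse linear contextual bandits.** Lasso-based policies need conditions on the context covariance (Bastani and Bayati, 2020; Oh et al., 2021). The reduction of Foster and Rakhlin (2020) needs none, but with an efficient $\ell_1$ regression method it gives $n^{3/4}$ regret.

**Sparse regression.** The closest work is Chandrasekaran, Meka and Stavropoulos (2025). They showed that random supports make arbitrary designs tractable, and we use their idea of projecting out a few columns. With $m$ rows, their total prediction error is $\tilde O(s^2\sqrt{m/\delta})$ outside a $\delta$-fraction of supports, for arbitrary coefficients. Our regret bounds need an error that is polylogarithmic in $m$ and holds in expectation. For worst-case supports, Buhai et al. (2024) give evidence of a computational gap.

**Posterior approximation.** Kumar et al. (2025, 2026) sample spike-and-slab posteriors for well-conditioned designs. Our update is a discrete form of stochastic localization (Eldan, 2013), and our projections resemble the pinning of Montanari (2008). Our treatment of near ties uses the isolation argument of Mulmuley et al. (1987) and Beier and Vöcking (2006).

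## 4 Can a product distribution stand in for the posterior?

Write $X\theta^*=v_1+\dots+v_k$, with one term for each nonzero coefficient. Up to a factor depending only on the observation $y$, the Gaussian likelihood is
$$\prod_{i=1}^k e^{\langle y,v_i\rangle-\|v_i\|^2/2}\;\cdot\;e^{-\sum_{i<j}\langle v_i,v_j\rangle}.$$
The first factor preserves independence. The second is the source of the computational difficulty.

**Illustrative example.** Let $X_i=v+\delta b_i$, where $v,b_1,\dots,b_d$ are orthogonal vectors of equal, large norm and $\delta$ is small. The data determine the sum of the coefficients much more accurately than any single coefficient, so the posterior is far from a product. After a few columns are projected out, however, the remaining columns are nearly orthogonal. Least squares can estimate the removed part cheaply.

**The difficulty.** A design may contain many such groups, nested at different scales. We cannot remove them all, so the data must tell us which ones matter. But a data-dependent projection can itself correlate the true terms. We therefore control exactly what the procedure that selects columns is allowed to see.

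## 5 Mean-field tracking

### 5.1 Design principle

Fix $X\in[-1,1]^{m\times d}$ with $m\le n$, independent of $\theta^*$, and let $y\sim N(X\theta^*,I)$. For a large constant $C_0$, set
$$J=\lceil\log_2d\rceil,\quad L=\lceil\log_2n\rceil+1,\quad T_0=\lceil C_0\log(dn)\rceil,\quad T=LT_0,$$
$$\sigma^2=JT+1,\qquad \gamma=\frac1{10s\sqrt{JT\log(dn)}},\qquad \lambda_t=\sigma2^{L-\lceil t/T_0\rceil}.$$

**Copies.** Draw $JT+1$ independent vectors $\zeta_i\sim N(0,\sigma^2I)$, with average $\bar\zeta$. Given $\theta^*$, the *copies* $y+\zeta_i-\bar\zeta$ are independent with law $N(X\theta^*,\sigma^2I)$.

**Atoms.** Partition $[-\tau,\tau]$ into $Q=\tilde O(s)$ cells. The central cell is $[-\gamma\tau/\sqrt n,\gamma\tau/\sqrt n]$, with representative $0$. Every other cell has endpoints within a factor $1+\gamma$ and is represented by the endpoint nearer zero.

An *atom* $u=(i,c)$ consists of a coordinate and a cell. Its vector is $v_u=\bar cX_i$, where $\bar c$ represents $c$. Note that $\|v_u\|\le\lambda_1$. If $p(c)$ is the slab probability of $c$, define
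$$\tilde p(c)=\Big(1-\frac1{2s}\Big)p(c)+\frac1{2sQ},\qquad q_1(i,c)=\frac{\tilde p(c)}d .$$

**Algorithm 1: Track$(k,\eta)$.** Start with $S=\emptyset$. For $t=1,\dots,T$, do the following, and then return $S$.

1. Set $r_u=P_S^\perp v_u/\lambda_t$ if this vector has norm at most $1$. Otherwise set $r_u=0$.
2. While some atom $w$ has $\sum_uq_t(u)\langle r_u,r_w\rangle^2>\eta$, add its coordinate to $S$ and recompute every $r_u$.
3. Set $\bar r=\sum_uq_t(u)r_u$ and $x_u=(r_u-\bar r)/2$.
4. Project, scale and shift a fresh copy, and add independent Gaussian noise, to obtain
$$z_t\sim N\Big(\frac{P_S^\perp X\theta^*}{2\lambda_t}-\frac{k\bar r}2,\ I\Big).$$
5. Set $\Lambda_t(u)=e^{\langle z_t,x_u\rangle-\|x_u\|^2/2}$, $Z_t=\sum_uq_t(u)\Lambda_t(u)$ and $q_{t+1}(u)=q_t(u)\Lambda_t(u)/Z_t$.

Step 4 is possible because $\lambda_t\ge\sigma$. The state depends on the data only through $z_1,z_2,\dots$

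**Candidates.** Let $\eta_j=2^{-j}/(256s^2)$. For each $k\in[s]$ and $0\le j<J$, let $S_{k,j}$ be the output of Track$(k,\eta_j)$. Different values of $j$ use disjoint copies, while different values of $k$ share them. Set $S_{k,J}=[d]$. The remaining copy $y_0=X\theta^*+\xi_0$ gives the *candidates*
$$\hat\theta_{k,j}=X_{S_{k,j}}^+y_0 .$$
Our policies explore, compute these candidates, and choose among them with a finite-armed bandit algorithm. Section 6 gives the details.

### 5.2 Bayesian regret bounds

**Theorem 1 (Fixed action sets).** Under the prior of Definition 1, there are policies running in time $\mathrm{poly}(d,n)$ with the following guarantees.

- (a) If $\mathcal A$ is discrete, then $\mathfrak{BR}(n)=\tilde O(s^3\sqrt{\varphi dn})$.
- (b) If $\mathcal A=\{Mx:\|x\|\le1\}$ for some matrix $M$, then $\mathfrak{BR}(n)=\tilde O(s\sqrt{dn})$.
- (c) For arbitrary $\mathcal A$, $\mathfrak{BR}(n)=\tilde O(sd^{1/3}n^{2/3})$.

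**Theorem 2 (Contextual bandits).** Under the same prior, there is a policy running in time $\mathrm{poly}(d,n,K)$ such that, for every distribution on lists of $K$ actions in $\{-1,0,1\}^d$,
$$\mathfrak{BR}(n)=\tilde O(s^3\sqrt{\varphi Kn}).$$

**Remark.** These bounds are uniform in $\tau$. In that sense, the powers of $d$, $K$ and $n$ in Theorems 1(a) and 2 are optimal. Take $s=1$, the standard basis as actions, and a slab uniform on $[\tau/2,\tau]$ with $\tau\asymp\sqrt{d/n}$. This is the classical $\Omega(\sqrt{dn})$ instance with $K=d\le n$ arms.

The analysis also gives a fast rate for regression.

**Corollary 3.** For every $X\in[-1,1]^{n\times d}$, a polynomial-time estimator satisfies $\mathbb E\|X(\hat\theta-\theta^*)\|^2=\tilde O(s^2)$.

*Proof of Theorem 1.* The proof has four steps, and the lemmas are proved in Appendix A. In the first three steps we condition on $X$ and the true size $k$, and consider only the runs that use this $k$.

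**Step 1: Tracking in an ideal model.** Let $U_1,\dots,U_k$ be the atoms of $\theta^*$, in random order. A run *loses* $U_i$ at time $t$ if $\|P_S^\perp v_{U_i}\|>\lambda_t$ after the while loop. It *succeeds* if it never loses one of these atoms. Run $J$ succeeds by convention.

The *record* consists of the atoms $U_i$, the noise $\xi_0$, and the vectors $z_t$ of each run strictly before its first loss. In the *ideal model*, denoted $\mathbb E^\circ$, the atoms are i.i.d. from $q_1$ and the copies have mean $\sum_iv_{U_i}$.

**Lemma 4.** Track$(k,\eta)$ returns at most $T/\eta$ coordinates. If $\eta\le1/(256s^2)$, then in the ideal model it fails with probability at most $Cs^2T^3\eta+(dn)^{-10}$.

**Step 2: Bounding the estimation error.** Let $j^*$ be the first successful run. Put $\hat\theta=\hat\theta_{k,j^*}$ and $D=T/\eta_{j^*}$.

**Lemma 5.** There are $(D+1)$-sparse vectors $w_0,\dots,w_k$, determined by the record, such that
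$$\hat\theta-\theta^*=w_0+\sum_{i=1}^k\alpha_iw_i\quad\text{for some }|\alpha_i|\le1 .$$
Moreover, $\mathbb E^\circ D=\tilde O(s^2)$ and $\mathbb E^\circ\big(\sum_{i=0}^k\|Xw_i\|\big)^2=\tilde O(s^2)$.

**Step 3: Separating errors from near ties.** A small error matters only when the gap is small. A risk bound alone does not prevent errors and small gaps from occurring together. Here, however, the record says little about where each coefficient lies within its cell.

**Lemma 6.** Let $H\in[0,B]$ be a function of the record. Then
$$\mathbb EH\le4e\,\mathbb E^\circ H+B(dn)^{-10}.\tag{1}$$
For every fixed discrete action set,
$$\mathbb E\big[H\mathbf 1\{\mathrm{gap}\le H\}\big]\le\tilde O(\varphi s^3/\tau)\,\mathbb E^\circ H^2+B(dn)^{-10}.\tag{2}$$

**Step 4: From estimation to regret.**

**Lemma 7.** There is $N_0=O(d\log d)$ with the following property. For any positive integer $R\le n/N_0$, a polynomial-time procedure that pulls no arms selects at most $N_0$ actions. If $X$ has $R$ rows equal to each selected action, then with probability at least $1-n^{-2}$ every candidate satisfies
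$$\|\hat\theta_{k,j}-\theta^*\|_{\mathcal A}\le\|X(\hat\theta_{k,j}-\theta^*)\|/\sqrt R .$$

Each round costs at most $2s\tau$, so we may assume $d\le n$. Let $\hat a$ maximize $\langle a,\hat\theta\rangle$, and put
$$H_R=\min\Big\{2s,\ \frac2{\sqrt R}\sum_{i=0}^k\|Xw_i\|\Big\}.$$
On the event of Lemma 7, $\Delta(\hat a)\le H_R$. By Lemma 5 and (1),
$$\mathbb E^\circ H_R^2+\mathbb EH_R^2=\tilde O(s^2/R).\tag{3}$$
After exploring, the policy runs UCB on the $s(J+1)$ actions that are greedy for the candidates. Lemma 8 gives
$$\mathfrak{BR}(n)\le2s\tau RN_0+n\,\mathbb E\Delta(\hat a)+\tilde O(\sqrt{sn}+s^2).$$
If $RN_0>n$, the first term alone bounds the regret of any policy.

For (a), $\Delta(\hat a)\le H_R$ implies $\Delta(\hat a)\le H_R\mathbf 1\{\mathrm{gap}\le H_R\}$. By (2) and (3),
$$\mathbb E\Delta(\hat a)\le\tilde O\Big(\frac{\varphi s^5}{\tau R}\Big)+O(sn^{-2}).$$
Taking $R=\lceil s^2\sqrt{\varphi n/d}/\tau\rceil$ proves (a).

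For (c), use $\mathbb EH_R=\tilde O(s/\sqrt R)$ and take $R=\lceil(n/d)^{2/3}\rceil$. Part (b) chooses $R$ adaptively and is proved in Appendix A.5. ∎

## 6 Computational methods

### 6.1 Building the design by simulation

A linear oracle does not directly find the action of largest leverage, as the usual optimal design method requires. We only need small leverage for the actions that expose our estimation errors. Because the prior is known, we can find those actions by simulation.

**Algorithm 2: Design$(R)$.** Start with a multiset $\mathcal D$ equal to a 2-approximate barycentric spanner of $\mathcal A$ (Lemma 9). Repeat the following.

1. Set $V=\sum_{a\in\mathcal D}aa^\top$.
2. Run $n^2N_0$ independent simulations. In each, draw $\theta$ from the prior, simulate $R$ pulls of every action in $\mathcal D$, and compute the candidates.
3. For each simulated error $e=\hat\theta_{k,j}-\theta$, use two oracle calls to find a maximizer $a(e)$ of $|\langle a,e\rangle|$.
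4. If some $a(e)^\top V^+a(e)>1$, add one such action to $\mathcal D$. Otherwise return $\mathcal D$.

### 6.2 The policies

**Discrete and arbitrary sets.** Pull each action of Design$(R)$ exactly $R$ times, with $R$ as in the proof of Theorem 1. Then run UCB on the greedy actions of the candidates. If $RN_0>n$, play arbitrarily.

**Ellipsoids.** Let $N=N_0+s(J+1)$ and $\beta=\sqrt{C\log(dn)}$. In phase $R=1,2,4,\dots$, explore with Design$(R)$ using fresh data. Then pull each candidate's greedy action $R$ times. Let $\hat v_R$ be the largest of their empirical means, minus $\beta/\sqrt R$.

Once $RN\hat v_R\ge s\sqrt{Nn}$, stop and run UCB on these actions. If fewer than $RN$ rounds remain before a phase, finish arbitrarily.

**Contextual bandits.** Play a uniformly random arm for $m=\lceil s^2\sqrt{\varphi Kn}/\tau\rceil$ rounds, or until the horizon if that comes first. Compute the candidates. Then run UCB, treating the greedy policy of each candidate as an arm.

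**Running time.** There are $dQ=\tilde O(ds)$ atoms. Each run of Algorithm 1 adds at most $d$ coordinates, and Algorithm 2 makes at most $N_0$ iterations. Hence all three policies run in polynomial time.

## 7 Conclusion

Under a spike-and-slab prior, efficient policies can exploit sparsity without any conditioning of the features. Two questions remain. The first is whether the power of $s$ can be reduced to $1/2$. The second is whether $\mathrm{poly}(s)\sqrt{dn}$ regret is achievable efficiently on every real-valued action set. That seems to require exploring only near-optimal actions, a choice that reveals information which our tracker must not see.

## A Proofs

### A.1 Proof of Lemma 4

**Size of $S$.** At time $t$, the quantity
$$\sum_uq_t(u)\min\{1,\|P_S^\perp v_u\|^2/\lambda_t^2\}$$
lies in $[0,1]$. Adding the coordinate of $w$ projects out $r_w$. This lowers the quantity by at least $\sum_uq_t(u)\langle r_u,r_w\rangle^2/\|r_w\|^2>\eta$. So at most $1/\eta$ coordinates are added at each time.

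**Geometry after the loop.** Let $\Sigma=\sum_uq_t(u)r_ur_u^\top$. Then $r_w^\top\Sigma r_w\le\eta$ for every $w$. By convexity, $\|\bar r\|^4\le\bar r^\top\Sigma\bar r\le\eta$, so $\|\bar r\|\le1/4$.

Put $g(u,w)=\langle x_u,x_w\rangle$. The covariance of $r_u$ is at most $\Sigma$. Hence, for every $w$,
$$|g|\le1,\qquad\mathbb E_{u\sim q_t}g(u,w)=0,\qquad\mathbb E_{u\sim q_t}g(u,w)^2\le\eta.\tag{4}$$

**Domination by a product.** Call time $t$ *good* if

- (i) none of the $U_i$ is lost at time $t$;
- (ii) $|\Gamma_t|\le1/T$, where $\Gamma_t=\sum_{i<j}g(U_i,U_j)$;
- (iii) $|Z_t-1|\le1/(2sT)$.

Let $\mathcal G_t$ be the event that times $1,\dots,t$ are good. Let $\mathbb E_0$ refer to running the algorithm on i.i.d. standard Gaussian vectors $z_t$.

Under (i), $z_t$ has conditional law $N(\sum_ix_{U_i},I)$. Its density relative to $N(0,I)$ is
$$e^{-\Gamma_t}\prod_i\Lambda_t(U_i)=e^{-\Gamma_t}Z_t^k\prod_i\frac{q_{t+1}(U_i)}{q_t(U_i)}.$$
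Multiply these densities over time, and multiply by the prior $q_1^{\otimes k}$. On $\mathcal G_t$, the factors $e^{-\Gamma}Z^k$ have product at most $e^2$. Thus, for every $F\ge0$,
$$\mathbb E^\circ\big[F(U,z_{\le t})\mathbf 1_{\mathcal G_t}\big]\le e^2\,\mathbb E_0\,\mathbb E_{U\sim q_{t+1}^{\otimes k}}F(U,z_{\le t}).\tag{5}$$
We use (5) at time $t-1$ to bound each way in which $t$ can be the first bad time.

**Failure of (ii).** Under $q_t^{\otimes k}$, the terms of $\Gamma_t$ are centered and uncorrelated by (4). So $\mathbb E\Gamma_t^2\le s^2\eta$, and this failure has probability at most $e^2s^2T^2\eta$.

**Failure of (iii) while (i) holds.** Take $U\sim q_t^{\otimes k}$ and $z_t\sim N(\sum_ix_{U_i},I)$. Let $u,v,w$ be independent draws from $q_t$, and define
$$h=e^g-1,\qquad\kappa(v)=\mathbb E_uh(u,v),\qquad\bar\kappa=\mathbb E_v\kappa(v),\qquad\chi(v,w)=\mathbb E_u[h(u,v)h(u,w)].$$
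By (4), $|h|\le2|g|$, $0\le\kappa\le\eta$ and $|\chi|\le4\eta$. Also $\mathbb E\chi=\mathbb E\kappa^2\le\eta^2$. Gaussian integration gives
$$\mathbb EZ_t=\mathbb E_v(1+\kappa(v))^k\ge1+k\bar\kappa,$$
$$\mathbb EZ_t^2=\mathbb E_{v,w}\big[(1+h(v,w))(1+\kappa(v)+\kappa(w)+\chi(v,w))^k\big].$$
Set $\omega=k(\kappa(v)+\kappa(w)+\chi(v,w))$. Then $|\omega|\le6s\eta\le1$, so the $k$-th power is at most $1+\omega+\omega^2$. Since $0<1+h\le e$ and $\mathbb E|h|\le2\sqrt\eta$,
$$\mathbb EZ_t^2\le1+\bar\kappa+2k\bar\kappa+s\eta^2+12s\eta^{3/2}+36es^2\eta^2.$$
The term $2k\bar\kappa$ cancels in $\mathbb EZ_t^2-2\mathbb EZ_t+1$. As $s^2\eta\le1$, we get $\mathbb E(Z_t-1)^2\le C\eta$. This failure therefore has probability at most $Cs^2T^2\eta$.

**Failure of (i).** Residual norms never increase, and no atom is lost at time $1$. A first loss can therefore occur only when $\lambda_t$ has just been halved. The lost atom $u$ had $\|r_u\|>1/2$, and hence $\|x_u\|\ge1/8$, at each of the preceding $T_0$ times. On $\mathcal G_{t-1}$ we also have $\prod_{t'<t}Z_{t'}\ge1/2$.

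Let $\mathcal B_u$ be the event that these last two conditions hold. On $\mathcal B_u$,
$$q_t(u)\le\sqrt{q_t(u)}\le\sqrt2\prod_{t'<t}\sqrt{\Lambda_{t'}(u)}.$$
Under $\mathbb E_0$, the product of the factors $\sqrt{\Lambda_{t'}(u)}\,e^{\|x_u\|^2/8}$, with $x_u$ taken at time $t'$, is a martingale of mean one. Hence
$$\mathbb E_0[q_t(u)\mathbf 1_{\mathcal B_u}]\le\sqrt2\,e^{-T_0/512}.$$
By (5), this failure has probability at most $\sqrt2e^2sdQ\,e^{-T_0/512}$.

Sum the three bounds over $t$. For large enough $C_0$, the third contributes at most $(dn)^{-10}$ in total. ∎

### A.2 Proof of Lemma 5

Let $S=S_{k,j^*}$. We have $|S|\le D$, by Lemma 4 if $j^*<J$ and because $T/\eta_J\ge d$ otherwise. The event $j^*=j\ge1$ requires run $j-1$ to fail. Therefore
$$\mathbb E^\circ D\le\frac T{\eta_0}+\sum_{j=1}^J\frac T{\eta_j}\big(Cs^2T^3\eta_{j-1}+(dn)^{-10}\big)=\tilde O(s^2).$$

Let $U_i$ have coordinate $\ell_i$, and let $b_i$ be the supremum of absolute values in its cell. With $e_\ell$ the standard basis vectors, set
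$$w_0=X_S^+\xi_0,\qquad w_i=b_i(X_S^+X_{\ell_i}-e_{\ell_i}).$$
The decomposition holds with $\alpha_i=\theta^*_{\ell_i}/b_i$.

For $i\ge1$, we have $\|Xw_i\|=b_i\|P_S^\perp X_{\ell_i}\|\le2\sigma$. For a noncentral cell this follows from success and $\lambda_T=\sigma$. For the central cell it follows from $b_i\sqrt n\le1$.

Finally, $\xi_0$ is independent of $S$, so $\mathbb E^\circ\|Xw_0\|^2\le\sigma^2\mathbb E^\circ D$. ∎

### A.3 Proof of Lemma 6

**Rounding.** Fix $\theta^*$, and let $\bar\theta$ replace each nonzero entry by its cell's representative. Compare the laws of the record when the copies have means $X\theta^*$ and $X\bar\theta$.

Before a run's first loss, the conditional means of $z_t$ differ by
$$\delta_t=P_S^\perp X(\theta^*-\bar\theta)/(2\lambda_t).$$
Each coefficient contributes at most $\gamma$ to its norm. For a noncentral cell, the relative rounding error is at most $\gamma$ and $\|P_S^\perp v_{U_i}\|\le\lambda_t$. For the central cell, the coefficient is at most $\gamma/\sqrt n$.

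Summing over all runs and recorded times,
$$\sum\|\delta_t\|^2\le JTs^2\gamma^2=\frac1{100\log(dn)}.$$
Under the unrounded law, the log-likelihood ratio is $\sum(\langle\delta_t,\xi_t\rangle+\|\delta_t\|^2/2)$, where the $\xi_t$ are standard Gaussian innovations. By the Gaussian martingale tail bound, it exceeds $1$ with probability at most $(dn)^{-10}$.

Let $\bar{\mathbb E}$ denote the true prior combined with rounded means. For every function $F\in[0,B]$ of $\theta^*$ and the record,
$$\mathbb EF\le e\,\bar{\mathbb E}F+B(dn)^{-10}.\tag{6}$$

**Proof of (1).** Each ordered support has probability at most $2d^{-k}$, because $k^2\le d$. Also $\prod_ip(c_i)\le2\prod_i\tilde p(c_i)$. So the law of the true atoms is at most $4q_1^{\otimes k}$. Given the atoms, the record has the same law under $\bar{\mathbb E}$ and $\mathbb E^\circ$. Now apply (6).

**Proof of (2).** Suppose $\mathrm{gap}\le H$. Then an optimal action and an action within $H$ of it differ in some support coordinate $\ell_i$.

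Fix all other coefficients. The best reward among actions with $a_{\ell_i}=c$ is an affine function of $\theta^*_{\ell_i}$ with slope $c\in\{-1,0,1\}$. Two of these at most three functions must be within $H$ of each other. Hence $\theta^*_{\ell_i}$ lies in a set $I_i$ of length at most $6H$, determined by $H$, the support and the other coefficients.

Under $\bar{\mathbb E}$, the law of the record depends on the coefficients only through their cells. We may therefore fix the atoms and the record, and integrate $\theta^*_{\ell_i}$ over its cell $c_i$ first. The slab mass of $I_i\cap c_i$ is at most
$$\frac{6\varphi H}\tau\le\frac{12\varphi sQ}\tau\,H\,\tilde p(c_i).$$
Integrate the other coefficients, bound the remaining probabilities as in the proof of (1), and sum over $i$. This gives
$$\bar{\mathbb E}\big[H\mathbf 1\{\mathrm{gap}\le H\}\big]\le\frac{48\varphi s^2Q}\tau\,\mathbb E^\circ H^2.$$
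Since $Q=\tilde O(s)$, (6) proves the claim. ∎

### A.4 Proof of Lemma 7

Use the spanner as a basis for the span of $\mathcal A$, which has dimension $r\le d$. Initially $V=I_r$, and every action has squared norm at most $4r$. Each addition more than doubles $\det V$. After $N'$ additions,
$$2^{N'}\le\det V\le(\mathrm{tr}\,V/r)^r\le(1+4N')^r.$$
So $N'=O(d\log d)$. Choose $N_0$ to exceed $d$ plus this bound.

At any iteration, let $\pi$ be the probability that one simulation produces an action with leverage above $1$. The real experiment with that design has the same law as a simulation. The probability that the design is accepted and the real experiment produces such an action is
$$\pi(1-\pi)^{n^2N_0}\le\frac1{n^2N_0}.$$
Summing over iterations gives at most $n^{-2}$.

Outside this event, Cauchy–Schwarz gives, for every candidate error $e$,
$$\|e\|_{\mathcal A}=|\langle a(e),e\rangle|\le\sqrt{e^\top Ve}=\|Xe\|/\sqrt R.\qquad∎$$

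### A.5 Proof of Theorem 1(b)

We exploit curvature as in Rusmevichientong and Tsitsiklis (2010). Let $\nu=\|\theta^*\|_{\mathcal A}=\|M^\top\theta^*\|\le s$. Each round costs at most $2\nu$, so we may assume $\nu>0$ and $N\le n$.

The inequality $\big\|x/\|x\|-x'/\|x'\|\big\|\le2\|x-x'\|/\|x\|$ implies
$$\Delta(\hat a)\le2\|\hat\theta-\theta^*\|_{\mathcal A}^2/\nu.$$
Outside an event of probability $O(n^{-2}\log n)$, the conclusion of Lemma 7 holds in every phase and all empirical means are accurate to $\beta/\sqrt R$. In each phase we then have
$$\Delta(\hat a)\le\min\{H_R,H_R^2/\nu\},\qquad\nu-H_R-2\beta/\sqrt R\le\hat v_R\le\nu.$$

Let $R$ be the last completed phase that does not stop. At most $4RN$ rounds are played outside UCB. Since $RN\le n$,
$$RN\nu\le s\sqrt{Nn}+\sqrt{Nn}\,(\sqrt RH_R+2\beta).$$
Summing (3) over the $O(\log n)$ phases shows that the right side has expectation $\tilde O(s\sqrt{Nn})$. If there is no such phase, exploration costs at most $2sN$.

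If phase $R$ stops, then $\nu\ge s\sqrt{Nn}/(RN)$. Hence
$$n\Delta(\hat a)\le RH_R^2\sqrt{Nn}/s,$$
whose expectation is again $\tilde O(s\sqrt{Nn})$. Lemma 8 and $N=\tilde O(d)$ finish the proof. ∎

### A.6 Proof of Theorem 2

Exploration costs at most $2s\tau m=O(s^3\sqrt{\varphi Kn})$, so assume $m\le n$. The rows of $X$ are i.i.d. from the law $\mu$ of a uniformly chosen arm, and are independent of $\theta^*$.

Set $B=\tau/s$, and condition on a design satisfying Lemma 10. With the vectors of Lemma 5, define
$$f(a)=\sum_{i=0}^k\min\{|\langle a,w_i\rangle|,B\}.$$
For a fresh list $\mathcal A$, let $H=2\max_{a\in\mathcal A}f(a)\le4$. Since $(s+1)B\le2$, Lemma 10 gives
$$\|f\|_{L^2(\mu)}\le\frac2{\sqrt m}\sum_{i=0}^k\|Xw_i\|+C\sqrt{\frac{(D+1)\log(dn)}m}.$$
The average of $H^2$ over lists is at most $4K\|f\|_{L^2(\mu)}^2$. So $\mathbb E^\circ H^2=\tilde O(Ks^2/m)$ by Lemma 5.

Let $\hat a$ be the action in the list that is greedy for $\hat\theta$. If $H<2B$, no term of $f$ is clipped on this list, so $\Delta(\hat a)\le H$. Otherwise $\Delta(\hat a)\le2s\tau\le s^3H^2/(2\tau)$. In both cases,
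$$\Delta(\hat a)\le H\mathbf 1\{\mathrm{gap}\le H\}+\frac{s^3H^2}{2\tau}.$$
Apply Lemma 6 for each fixed list and then average over lists. This gives
$$n\,\mathbb E\Delta(\hat a)=\tilde O\Big(\frac{n\varphi Ks^5}{\tau m}\Big)=\tilde O(s^3\sqrt{\varphi Kn}).$$

Given $\theta^*$ and the candidates, each greedy policy yields i.i.d. rewards that are $2s$-subgaussian about their mean. By Lemma 8, UCB adds $\tilde O(s\sqrt{sn}+s^2)$. Designs that violate Lemma 10 contribute $O(1)$. ∎

### A.7 Proof of Corollary 3

Condition on $\theta^*$ and the sets $S_{k,j}$. Apply Lemma 11 to $y_0$ and the column spans of these sets. For the first successful run with the true $k$, Appendix A.2 gives $|S|\le D$ and $\|P_S^\perp X\theta^*\|\le2s\sigma$.

The risk is therefore at most $C\sigma^2(s^2+\mathbb ED+\log(dn))$. By (1) and Lemma 5, this is $\tilde O(s^2)$. ∎

## B Supporting lemmas

**Lemma 8** (Lattimore and Szepesvári, 2020, Theorem 7.2). Consider $K'$ arms with $b$-subgaussian noise and gaps $\Delta_i$. UCB has regret at most $8b\sqrt{nK'\log n}+3\sum_i\Delta_i$.

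**Lemma 9** (Awerbuch and Kleinberg, 2008). Given a linear optimization oracle for a compact set $\mathcal A$, one can find in polynomial time a basis of its span, consisting of elements of $\mathcal A$, in which every action has coefficients in $[-2,2]$.

**Lemma 10.** Let $X$ have $m\le n$ i.i.d. rows with law $\mu$, and fix $B>0$. With probability at least $1-(dn)^{-10}$, for every $p\ge1$ and every $p$-sparse $w$,
$$\big\|\min\{|\langle\cdot,w\rangle|,B\}\big\|_{L^2(\mu)}\le\frac{2\|Xw\|}{\sqrt m}+CB\sqrt{\frac{p\log(dn)}m}.$$
This is Theorem 11.2 of Györfi et al. (2002) for clipped linear functions on a fixed support, whose covering numbers are bounded by their Theorems 9.4 and 9.5, followed by a union bound over supports.

**Lemma 11** (Birgé and Massart, 2001). Let $y\sim N(\mu,\sigma^2I)$, and let $P_1,\dots,P_N$ be fixed orthogonal projections with ranks $D_j$. Let $\hat\jmath$ minimize
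$$\|y-P_jy\|^2+2\sigma^2\big(\sqrt{D_j}+\sqrt{2\log N}\big)^2.$$
Then
$$\mathbb E\|P_{\hat\jmath}y-\mu\|^2\le C\min_j\big\{\|\mu-P_j\mu\|^2+\sigma^2(D_j+\log N+1)\big\}.$$
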